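# Primal-Dual IPMs for Semidefinite Optimization: How High Must a Finite Barrier Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generic kernel-based interior-point method for semidefinite optimization, with Nesterov-Todd scaling, a central starting point and a common primal and dual step size. The kernel $\psi$ is the sum of the usual quadratic growth term and a convex nonincreasing barrier term. For large updates, a threshold of order $n$ and $e^{-\sqrt n}\le\epsilon\le1$, we show that the best worst-case iteration number attainable with barrier height $\psi(0)\le H$, $H\ge1$, is
$$\Theta\Big(\Big(\sqrt n+\frac nH\Big)\log\frac n\epsilon\Big).$$
The lower bound holds for all step sizes, and the upper bound uses an explicit step size. The finite kernel of Bai, El Ghami and Roos has a transition at $\sigma=\frac12\log n$. For $\sigma=c\log n$ its complexity is $\Theta(n^{1-c}\log n\log\frac n\epsilon)$ if $0<c<\frac12$, and $\Theta(\sqrt n\log\frac n\epsilon)$ if $c>\frac12$. In the first case the method can fail to terminate if every step covers a fixed fraction of the distance to the boundary.

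**Keywords.** Interior-point; semidefinite optimization; kernel function; finite barrier; lower bound.

**AMS Subject Classification:** 90C22, 90C51, 90C60

## 1 Introduction

Let $C,A_1,\dots,A_m$ be symmetric matrices of order $n$, with the $A_i$ linearly independent, and let $b\in\mathbf R^m$. Semidefinite optimization (SDO) deals with the pair
$$(SDP)\quad \inf\{\mathrm{Tr}(CX):\ \mathrm{Tr}(A_iX)=b_i\ (1\le i\le m),\ X\succeq0\},$$
$$(SDD)\quad \sup\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.$$
In a kernel-based interior-point method (IPM), one univariate function $\psi$ supplies both the search direction and the proximity measure [4, 14]. Bai, El Ghami and Roos [3] discovered that $\psi$ need not be infinite at zero. With
$$\psi_\sigma(t)=\frac{t^2-1}2+\frac{e^{\sigma(1-t)}-1}{\sigma},\qquad\sigma\ge1,\tag{1}$$
they obtained the large-update bound $O(\sqrt n\log n\log\frac n\epsilon)$ for linear optimization (LO). El Ghami, Steihaug and Roos [7] proved the same bound for SDO, and set the task of finding the kernel with the smallest iteration bound.

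These proofs make the *height* $\psi(0)$ so large that the relevant level sets stay away from the boundary. Such an argument needs a height of order at least $n$, and the height in [7] is of order $n^2/\log n$. We determine what a lower barrier costs. For large-update methods, in the setting of Section 2, the results are as follows.

1. Among kernels of height at most $H\ge1$, the optimal complexity is $\Theta((\sqrt n+n/H)\log\frac n\epsilon)$, for $e^{-\sqrt n}\le\epsilon\le1$ (Theorem 6.4). So a height of order $\sqrt n$ is necessary and sufficient to match small-update methods.
2. An explicit number $h$, the effective height, governs each individual kernel. If $\psi''$ is nonincreasing and $\psi$ is not too steep near $1$, the complexity with damped steps is $\Theta(\frac nh\log\frac n\epsilon)$. If $|\psi'(0)|$ is at most the square root of the threshold, this is also the complexity with arbitrary steps (Theorem 6.2).
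3. The kernel (1) has the transition stated in the abstract (Corollary 6.3). In particular, a different step size removes the factor $\log n$ from the bound in [7].
4. If $|\psi'(0)|$ is at most a small multiple of $\sqrt n$, steps that cover a fixed fraction of the distance to the boundary may never halve the duality gap (Theorem 5.7).

Other algorithms are known to attain $O(\sqrt n\log\frac n\epsilon)$ far from the central path. Examples are potential reduction methods [9] and the wide-neighborhood methods of Ai and Zhang [1] and Li and Terlaky [10]. From them we take the idea of giving small complementarity products extra weight. In our analysis this weight enters an auxiliary function, and the kernel's search direction is left unchanged.

The closest lower bound is that of Todd and Ye [15], of order $n^{1/3}$, for long-step methods in LO. Deza, Nematollahi and Terlaky [6] obtained order $\sqrt n$, up to logarithmic factors, for methods that stay close to the central path. The exponential bounds in [2] concern extremely large reductions of the gap. Muramatsu and Vanderbei [11] showed that several affine-scaling methods can fail for SDO, although the Nesterov-Todd variant converges on their example. We know of no earlier lower bound in terms of the barrier height.

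### 1.1 Nesterov-Todd scaling

We write $E$ for the identity matrix, $\|\cdot\|$ for the Frobenius norm and $\lambda_1$ for the smallest eigenvalue. Univariate functions act on symmetric matrices through their eigenvalues.

The central path consists of the feasible pairs with $XS=\mu E$, $\mu>0$. As is customary, we assume that $X=S=E$ is feasible; see [5] for the embedding that justifies this. For $X,S\succ0$, let $P\succ0$ be the solution of $PSP=X$ [13], and put
$$D=P^{1/2},\qquad V=\frac1{\sqrt\mu}D^{-1}XD^{-1}=\frac1{\sqrt\mu}DSD .$$
Then $V^2$ is similar to $XS/\mu$, and the duality gap is $\mathrm{Tr}(XS)=\mu\|V\|^2$.

## 2 Search direction and algorithm

**Definition 2.1** *A kernel is a twice continuously differentiable function*
$$\psi(t)=\frac{t^2-1}2+\psi_b(t),\qquad t>0,$$
*with $\psi_b$ convex and nonincreasing, and $\psi(1)=\psi'(1)=0$. It is regular if $\psi''$ is nonincreasing.*

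The values $\psi(0)$ and $\psi'(0)$ are understood as limits and may be infinite. A kernel may depend on $n$. The kernel (1) is regular.

The proximity measure is $\Psi(V)=\mathrm{Tr}\,\psi(V)$. The search direction is the unique solution of
$$\mathrm{Tr}(A_i\Delta X)=0,\qquad \sum_i\Delta y_iA_i+\Delta S=0,\qquad \Delta X+P\Delta SP=-\sqrt\mu\,D\psi'(V)D.\tag{2}$$
The scaled directions $D_X=D^{-1}\Delta XD^{-1}/\sqrt\mu$ and $D_S=D\Delta SD/\sqrt\mu$ satisfy
$$D_X+D_S=-\psi'(V),\qquad \mathrm{Tr}(D_XD_S)=0.\tag{3}$$
Figure 1 shows the generic algorithm of [7].

```
Input: kernel ψ, threshold τ, update parameter θ, accuracy ε
X := E;  S := E;  μ := 1
while nμ ≥ ε do                         (outer iteration)
    μ := (1 − θ)μ
    while Ψ(V) > τ do                   (inner iteration)
        compute (ΔX, Δy, ΔS) from (2)
        choose α > 0 with X + αΔX ≻ 0 and S + αΔS ≻ 0
        (X, y, S) := (X, y, S) + α(ΔX, Δy, ΔS)
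```
Figure 1: The generic algorithm.

Throughout, $1\le\tau\le n$, $0<\theta<1$, $0<\epsilon\le1$, and
$$\ell:=\log\frac n\epsilon .$$
A *large-update method* has $\theta$ fixed and $\tau\ge c_1n$ for a fixed $c_1>0$. The number $J$ of outer iterations satisfies
$$J\theta\le\ell+1.\tag{4}$$
A subscript $+$ marks a value after an inner iteration. We call a step *damped* if $X_+\preceq2X$ and $S_+\preceq2S$. The default steps of [4, 7] are damped.

**Definition 2.2** *For each problem, take the least number of inner iterations with which the algorithm can terminate, over all choices of step sizes. Let $N(\psi)$ be the supremum of this number over the problems of order $n$. Define $N_d(\psi)\ge N(\psi)$ in the same way, allowing only damped steps.*

A lower bound on $N(\psi)$ therefore applies even to step sizes chosen with complete knowledge of the problem.

Section 3 collects facts about kernels, and Section 4 introduces an auxiliary barrier. Section 5 gives the step size and analyzes two hard problems. The complexity theorems are in Section 6, and Section 7 lists what remains open.

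## 3 Properties of kernel functions

**Lemma 3.1** *Every kernel has the following properties.*

*(a) $\psi'(t)\le t$, and $\psi'(t)/t$ is nondecreasing.*

*(b) $|\psi'(t)|\ge|t-1|$ and $\frac12(t-1)^2\le\psi(t)\le\frac12\psi'(t)^2$.*

*(c) $-t\psi'(t)\le\psi(0)\le|\psi'(0)|$ and $\psi(t)\le\max\{\psi(0),t^2/2\}$.*

**Proof.** We have $\psi'(t)/t=1-|\psi_b'(t)|/t$ with $|\psi_b'|$ nonincreasing, which gives (a). Part (b) follows from $\psi''\ge1$. Part (c) follows from convexity and from $\psi_b\le0$ on $[1,\infty)$. □

By (b) and $\tau\le n$,
$$\Psi(V)\le\tau\quad\Longrightarrow\quad\|V-E\|\le\sqrt{2\tau},\qquad\|V\|^2\le6n.\tag{5}$$
Hence the duality gap at termination is less than $6\epsilon$.

**Definition 3.2** *The effective height of $\psi$ is*
$$h=\max\{-t\psi'(t):\ 0<t\le1,\ |\psi'(t)|\le\sqrt\tau\}.$$
*We let $T\in(0,1)$ be a maximizer and put $B=4h/(1-T)$.*

The maximum exists because the function being maximized is at most $t\sqrt\tau$. Note that $-t\psi'(t)\le h$ for all $t\ge T$.

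**Lemma 3.3** *One has $\frac14\le h\le\min\{\psi(0),\sqrt\tau\}$. If $-t\psi'(t)>h$, then $t<h/\sqrt\tau$.*

**Proof.** The upper bound follows from the definition and Lemma 3.1(c). If $t<1$ and $|\psi'(t)|>\sqrt\tau$, then $|\psi'(\rho)|=\sqrt\tau$ for some $\rho\in(t,1)$, so $h\ge\rho\sqrt\tau>t\sqrt\tau$. This proves the last claim. It also gives $h>\frac12$ if $|\psi'(\frac12)|>\sqrt\tau$. Otherwise $h\ge\frac12|\psi'(\frac12)|\ge\frac14$. □

**Lemma 3.4** *Let $\psi$ be regular. If $t\le1$ and $|\psi'(t)|\le\sqrt\tau$, then $T\le\max\{t,\frac12\}$. Moreover,*
$$|\psi'(t)|\le B\,\frac{1-t^2}t\quad(T\le t\le1),\qquad\psi'(t)\le B(t-1)\quad(t\ge1).\tag{6}$$

**Proof.** Since $\psi'$ is concave and $\psi'(1)=0$, the positive quotient $\psi'(t)/(t-1)$ is nonincreasing. The function $-t\psi'(t)$ is $t(1-t)$ times this quotient, so it strictly decreases on $[\frac12,1]$. This gives the first claim.

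Put $t_1=\max\{T,\frac12\}$, so that $Bt_1(1-t_1)\ge h$. The quotient at $t_1$ is then at most $B$, which proves (6) for $t\ge t_1$. For $T\le t\le t_1$ we have $t|\psi'(t)|\le h\le B(1-t^2)$. □

## 4 Properties of an auxiliary barrier $\Phi(V)$

When the barrier is low, a bound on $\Psi$ does not keep the iterates away from the boundary. We therefore measure progress with a second function.

In this section $\psi$ is regular. Put $a=T^2/2$ and
$$\chi(t)=B\int_t^1\frac{1-\xi^2}{\xi-a/\xi}\,d\xi\quad(\sqrt a<t\le1),\qquad\chi(t)=\psi(t)\quad(t\ge1).$$
For $\lambda_1(V)>\sqrt a$, define $\Phi(V)=\mathrm{Tr}\,\chi(V)\ge0$. The derivatives $\chi'$ and $\psi'$ have the same sign. By (6) and $B(1-T)=4h$,
$$|\chi'(t)|\ge|\psi'(t)|\quad(t\ge T),\qquad|\chi'(t)|\ge\frac{4h}{t-a/t}\quad(\sqrt a<t<T).\tag{7}$$

The next lemma uses Fan's comparison of a matrix with its symmetric part [8]. It takes the place of the exponential convexity used in [7].

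**Lemma 4.1** *Let $M,Z$ be symmetric, with $M\pm Z\succ0$ and $M^2-Z^2\succeq(a+r')E$ for some $r'>0$. If $V_+\succ0$ and $V_+^2$ is similar to $(M+Z)(M-Z)$, then $\lambda_1(V_+)>\sqrt a$ and*
$$\Phi(V_+)\le\Phi(M)+\frac B{2r'}\|Z\|^2 .$$

**Proof.** Let $\varphi(w)=\chi(\sqrt w)$. Since $\chi'(t)/t$ is continuous and nondecreasing, $\varphi$ is convex. Also $\varphi'(w)\ge-B/(2(w-a))$. By Jensen's inequality, a symmetric matrix $Y\succ aE$ satisfies
$$\sum_i\varphi(Y_{ii})\le\mathrm{Tr}\,\varphi(Y)\tag{8}$$
in every orthonormal basis.

The symmetric part of $(M+Z)(M-Z)$ is $Y=M^2-Z^2$. The product has real eigenvalues, so it is triangular in some orthonormal basis. In that basis its eigenvalues are the numbers $Y_{ii}>a$. Hence $\lambda_1(V_+)>\sqrt a$, and $\Phi(V_+)\le\mathrm{Tr}\,\varphi(Y)$ by (8).

Now apply (8) to $M^2=Y+Z^2$ in an eigenbasis of $Y$. Convexity gives
$$\Phi(M)\ge\mathrm{Tr}\,\varphi(Y)+\mathrm{Tr}(\varphi'(Y)Z^2)\ge\mathrm{Tr}\,\varphi(Y)-\frac B{2r'}\|Z\|^2 .\qquad□$$

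**Lemma 4.2** *If $\Psi(V)\le\tau$ and $\lambda_1(V)>\sqrt a$, an update of $\mu$ increases $\Phi$ by at most $3\theta\Lambda/(1-\theta)^2$, where*
$$\Lambda=\min\{n,\ \psi''(1)(\sqrt{n\tau}+n\theta)\}.$$

**Proof.** Each eigenvalue $v_i$ is multiplied by $\beta=(1-\theta)^{-1/2}$. The increase is at most $\sum_i\int_{v_i}^{\beta v_i}\max\{\psi'(t),0\}\,dt$.

Using $\psi'(t)\le t$ bounds this sum by $\frac12(\beta^2-1)\|V\|^2$. Using $\psi'(t)\le\psi''(1)|t-1|$ bounds it by
$$\psi''(1)\big((\beta-1)\|V\|\,\|V-E\|+(\beta-1)^2\|V\|^2\big).$$
Now apply (5) and $\beta-1\le\frac12(\beta^2-1)=\theta/(2(1-\theta))$. □

## 5 Analysis of the algorithm

### 5.1 Decrease of $\Phi$ during a damped step

For a regular kernel we take the step size
$$\alpha=\frac cQ,\qquad Q=\mathrm{Tr}\big(\psi'(V)\chi'(V)\big),\qquad c=\frac{(1-T)h}{16}=\frac{h^2}{4B}.\tag{9}$$

**Theorem 5.1** *Let $\psi$ be regular, $\Psi(V)>\tau$ and $\lambda_1(V)>\sqrt a$. Then the step (9) is strictly feasible and damped, $\lambda_1(V_+)>\sqrt a$, and*
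$$\Phi(V_+)\le\Phi(V)-\frac{(1-T)h}{128}.$$

**Proof.** Let $v_1\le\dots\le v_n$ be the eigenvalues of $V$. Put
$$p_i=|\psi'(v_i)|,\qquad q_i=|\chi'(v_i)|,\qquad p=\frac hT\le\sqrt\tau,\qquad r=\min\{v_1,T\}^2-a.$$
Then $Q=\sum p_iq_i$. Call the index $i$ *low* if $v_i<T$.

For a low index, $p_i\ge p$, and $q_i\ge4p$ by (7). If no index is low, then $Q\ge\sum p_i^2\ge2\Psi(V)>2p^2$. So $Q\ge2p^2$ in both cases, and
$$\alpha\le\frac c{2p^2}=\frac{T^2}{8B}.\tag{10}$$
For a low index, $\alpha p_iq_i\le c$ and (7) give
$$\alpha p_i\le\frac c{4h}\Big(v_i-\frac a{v_i}\Big)=\frac{1-T}{64}\Big(v_i-\frac a{v_i}\Big).\tag{11}$$

*Length of the step.* We claim that
$$\alpha^2\sum_ip_i^2\le\frac{c^2}{h^2}\,r.\tag{12}$$
If no index is low, the left side is at most $\alpha^2Q=\alpha c\le c^2/(2p^2)$, which equals the right side. Otherwise $p_i\le(p_1/p)q_i$ for every $i$. By (11), the left side is then at most
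$$\frac{c\,\alpha p_1}p\le\frac{c^2}{h^2}\cdot\frac T{4v_1}\,r,$$
and (12) follows from $v_1>T/\sqrt2$.

By (3) and (12), both $\|\alpha D_X\|$ and $\|\alpha D_S\|$ are at most $v_1/16$. So the step is strictly feasible and damped. Put
$$M=V-\frac\alpha2\psi'(V),\qquad Z=\frac\alpha2(D_X-D_S).$$
Then $V+\alpha D_X=M+Z$ and $V+\alpha D_S=M-Z$, so $V_+^2$ is similar to $(M+Z)(M-Z)$. By (3) and (12),
$$\|Z\|^2\le\frac{c^2r}{4h^2}\le\frac r2.\tag{13}$$

*From $V$ to $M$.* The eigenvalues of $M$ are $w_i=v_i-\frac\alpha2\psi'(v_i)$. We show that $w_i$ lies between $v_i$ and $1$, and that $|\chi'(t)|\ge q_i/2$ for $t$ between $v_i$ and $w_i$.

If $v_i>1$, then (6) and (10) give $w_i-1\ge\frac12(v_i-1)$. Both claims follow, because $\psi'(t)/(t-1)$ is nonincreasing.

If $v_i<1$, then
$$0\le w_i-v_i\le\tfrac14(1-v_i)(v_i-a/v_i).$$
For a low index this follows from (11). For the others, (6) and (10) give $w_i-v_i\le\frac18v_i(1-v_i)$, and $v_i-a/v_i\ge v_i/2$. Since $t-a/t$ has derivative at most $2$, every $t\in[v_i,w_i]$ satisfies
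$$1-t^2\ge\tfrac34(1-v_i^2),\qquad t-a/t\le\tfrac32(v_i-a/v_i).$$
Both claims follow again. Consequently
$$\Phi(M)\le\Phi(V)-\frac\alpha4\sum_ip_iq_i=\Phi(V)-\frac c4 .$$

*From $M$ to $V_+$.* All $w_i$ are at least $\min\{v_1,T\}$, so (13) yields $M^2-Z^2\succeq(a+r/2)E$. Lemma 4.1 gives $\lambda_1(V_+)>\sqrt a$ and
$$\Phi(V_+)\le\Phi(M)+\frac{Bc^2}{4h^2}=\Phi(M)+\frac c{16}.$$
The net decrease is at least $c/8$, as required. □

### 5.2 A problem with two constraints

In the rest of Section 5 the kernel need not be regular. Let $n\ge100$ and $k=n-2$. Problem (I) has the data
$$C=\begin{pmatrix}1&0\\0&0\end{pmatrix}\oplus E_k,\quad A_1=\begin{pmatrix}0&-1\\-1&0\end{pmatrix}\oplus\sqrt{\tfrac2k}\,E_k,\quad A_2=\begin{pmatrix}0&0\\0&-1\end{pmatrix}\oplus0,\quad b=\begin{pmatrix}\sqrt{2k}\\-1\end{pmatrix}.$$
For $y\in\mathbf R^2$, put $s=1-\sqrt{2/k}\,y_1$ and $d=y_2-y_1^2$, and let
$$X(y)=\begin{pmatrix}y_2&-y_1\\-y_1&1\end{pmatrix}\oplus sE_k,\qquad S(y)=\begin{pmatrix}1&y_1\\y_1&y_2\end{pmatrix}\oplus sE_k .$$
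These matrices satisfy the equality constraints. They are positive definite exactly when $d,s>0$, and both equal $E$ at $y=(0,1)$. Their product is $dE_2\oplus s^2E_k$.

**Lemma 5.2** *On problem (I), every iterate has the form $(X(y),y,S(y))$. One has $V=uE_2\oplus vE_k$, with $u=\sqrt{d/\mu}$ and $v=s/\sqrt\mu$. An inner iteration gives*
$$v_+=v-\frac\alpha2\psi'(v),\qquad u_+^2=u^2-\alpha u\psi'(u)-\frac k2(v-v_+)^2.\tag{14}$$

**Proof.** Suppose that the current iterate has this form, and let $X_1,S_1$ be the $2\times2$ blocks. Then $P=d^{-1/2}X_1\oplus E_k$, which gives the formula for $V$.

Let $\Delta X,\Delta S$ be the increments of the affine maps $X(\cdot),S(\cdot)$ for some $\Delta y$. The first two equations of (2) then hold. After multiplication by $S_1$ on the right, the first block of the third equation reads
$$\Delta X_1S_1+X_1\Delta S_1=-\mu u\psi'(u)E_2 .$$
Differentiating $X_1S_1=dE_2$ shows that the left side is $(\Delta y_2-2y_1\Delta y_1)E_2$. The second block reads $2\Delta s=-\sqrt\mu\,\psi'(v)$, where $\Delta s=-\sqrt{2/k}\,\Delta y_1$.

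These two scalar equations determine $\Delta y$. By uniqueness, we have found the search direction. Finally, $d_+=d+\alpha(\Delta y_2-2y_1\Delta y_1)-(\alpha\Delta y_1)^2$, which gives (14). □

Thus moving the $k$ equal eigenvalues causes a quadratic loss in the small block, and the barrier has to make up for this loss. To measure this, put
$$z=\frac{u^2}{v^2},\qquad\gamma=\frac v{v_+}-1>-1 .$$
Initially $z=s=1$, and updates of $\mu$ change neither $z$ nor $s$. An inner iteration divides $s$ by $1+\gamma$. At termination $v\le1+\sqrt{2\tau/k}\le3$, so $s\le3\sqrt{\epsilon/n}$. Hence a terminating run satisfies
$$\sum\log(1+\gamma)\ge\frac\ell2-\log3,\tag{15}$$
where the sum is over all inner iterations.

**Lemma 5.3** *If $z\ge1$, then $z_+\le z$. Further, suppose that $v\ne1$, $g\ge0$, $-u\psi'(u)\le g$ and*
$$1+\frac g{v|\psi'(v)|}\le G\le\frac k8 .$$
*Then*
$$z_+\le z+2G|\gamma|-\frac k4\gamma^2 .\tag{16}$$

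**Proof.** If $u\ge v$, then (14) and Lemma 3.1(a) give $u_+^2/u^2\le1-\alpha\psi'(v)/v\le v_+^2/v^2$. This is the first claim.

For the second, note that $\gamma$ has the sign of $\psi'(v)$. Substituting $\alpha=2\gamma v_+/\psi'(v)$ in (14) gives
$$z_+=z-\Big(z+\frac k2\Big)\gamma^2+2|\gamma|(1+\gamma)R,\qquad R=\frac{u^2}{v|\psi'(v)|}\Big(\frac{\psi'(v)}v-\frac{\psi'(u)}u\Big).$$
If $z\ge1$, then $R\le0$. If $z<1$, then $R\le G$. In both cases the last term is at most $2G|\gamma|+\frac k4\gamma^2$. □

Call an inner iteration *early* if it starts with $\log v>\theta/8$, and so did all previous inner iterations of the same outer iteration. Early iterations have $\gamma>0$ and $v\psi'(v)\ge\theta/8$.

**Lemma 5.4** *Suppose that a run terminates, that $\ell\ge11$, and that $\log v\ge-\theta/8$ at the end of every outer iteration. Then the sum $\Gamma$ of the numbers $\gamma$ over the early iterations satisfies $\Gamma\ge\ell/8$ and $J\theta\le9\Gamma$.*

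**Proof.** Within one outer iteration, the iterations that are not early lower $\log v$ by at most $\theta/4$ in total. By (4) and (15),
$$\Gamma\ge\frac\ell2-\log3-\frac{\ell+1}4\ge\frac\ell8>1 .$$
The second claim now follows from (4). □

**Theorem 5.5** *Let $\psi(0)\le H$, where $H\ge1$, and put $g=\sup_{t>0}(-t\psi'(t))\le H$. Suppose that a run on problem (I), with arbitrary step sizes, terminates after $N$ inner iterations.*

*(i) If $\tau\ge72H$, then $N\ge\dfrac{\sqrt{n\tau}}{576\,g}\,\ell$.*

*(ii) If $\theta\sqrt n\ge500H$, then $N\ge\dfrac{n\theta}{60000\,H}\,\ell$.*

**Proof.** (i) Put $G=1+2g\sqrt{n/\tau}\le3H\sqrt{n/\tau}$. Then $G^2\le Hn/8$. Since $H\le n/72$ and $k\ge n/2$, this gives $G\le k/8$ and $4G^2/k\le H$. We show by induction that
$$z\le2H,\qquad v\ge\big(1+8\sqrt{H/n}\big)^{-1}\ge\tfrac12\tag{17}$$
throughout the run. These inequalities hold initially, and updates of $\mu$ preserve them.

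Consider the start of an inner iteration. If $v\ge2$, then $\psi'(v)\ge1\ge\sqrt{\tau/n}$. If $v<2$, then $u^2\le8H$, so $2\psi(u)\le8H\le\tau/2$ by Lemma 3.1(c). Since $\Psi(V)>\tau$, we get $k\psi(v)>\tau/2$, and again $|\psi'(v)|\ge\sqrt{\tau/n}$.

So Lemma 5.3 applies with this $G$. It gives $z_+\le\max\{z,1+4G^2/k\}\le2H$. Since $z_+>0$, it also gives
$$\frac k4\gamma^2\le2H+2G|\gamma|\le4H+\frac k8\gamma^2,$$
whence $|\gamma|\le8\sqrt{H/n}$. The value of $v$ decreases only in steps that start with $v>1$. This proves (17).

Let $\Gamma'=\sum|\gamma|$ over all inner iterations. By (15), $\Gamma'\ge\ell/4\ge1$. Summing (16) and using the Cauchy-Schwarz inequality, we get
$$\frac{k\Gamma'^2}{4N}\le\frac k4\sum\gamma^2\le1+2G\Gamma'\le3G\Gamma'.$$
Since $g\ge\frac14$, we have $G\le6g\sqrt{n/\tau}$, and (i) follows.

(ii) Here $n\ge500^2$, so $\ell\ge11$. Also $\sqrt{H/n}\le H/\sqrt n\le\theta/500$. We claim that $z\le100H$ and $\log v\ge-\theta/8$ at the end of every outer iteration.

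If $\tau\ge72H$, this follows from (17). Otherwise it follows from $\Psi(V)\le\tau<72H$, which gives
$$u\le1+\sqrt{72H},\qquad|v-1|\le17\sqrt{H/n}\le0.034\,\theta .$$

So Lemma 5.4 applies. Every early iteration satisfies (16) with $G=9H/\theta\le k/8$. Sum (16) over the early iterations of each outer iteration, and then over the outer iterations. This gives
$$\frac{k\Gamma^2}{4N}\le100HJ+2G\Gamma\le\frac{918H\Gamma}\theta .$$
Together with $\Gamma\ge\ell/8$, this proves (ii). □

For damped steps the effective height replaces the height, and the barrier may be infinite.

**Theorem 5.6** *Consider a large-update method with any kernel and damped steps. For sufficiently large $n$, it needs $\Omega(n\ell/h)$ inner iterations on problem (I). The constants depend only on $\theta$ and $c_1$.*

**Proof.** For a damped step, the eigenvalues of $\alpha S_1^{-1}\Delta S_1$ lie in $(-1,1]$. Taking determinants gives $d_+\le4d$ and $(\alpha\Delta y_1)^2\le d$. In other words,
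$$u_+\le2u,\qquad|v-v_+|\le u\sqrt{2/k}.$$
If $z\le5$ and $n$ is large, it follows that $|\gamma|\le2\sqrt{z/k}$ and $z_+\le5z$. By the first claim of Lemma 5.3, $z\le5$ therefore holds throughout the run. Hence $\log v\ge-2\sqrt{5/k}\ge-\theta/8$ throughout, and Lemma 5.4 applies.

Consider an early iteration. If $-u\psi'(u)\le h$, then (16) holds with $G=1+8h/\theta$, which is at most $k/8$ for large $n$. Otherwise $z\le u^2<h^2/\tau$ by Lemma 3.3, and $z_++\frac k4\gamma^2\le6z$. In both cases
$$z_+\le z+2G\gamma+\frac{5h^2}\tau-\frac k4\gamma^2 .$$
Summing as before gives
$$\frac{k\Gamma^2}{4N}\le5J+2G\Gamma+\frac{5Nh^2}\tau=O(h\Gamma)+O\Big(\frac{Nh^2}n\Big).$$
Whichever of the last two terms is larger, we obtain $N=\Omega(n\Gamma/h)=\Omega(n\ell/h)$. □

With a low barrier, long steps can do worse than slow the method down.

**Theorem 5.7** *Let $0<\omega<1$ and $|\psi'(0)|\le\omega^3\theta\sqrt n/32$. Suppose that every step size is at least $\omega$ times the step size to the boundary. Then the duality gap on problem (I) never falls below $n/2$, and the algorithm does not terminate.*

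**Proof.** Since $|\psi'(0)|\ge1$, we have $\sqrt n\ge32/(\omega^3\theta)$. We show by induction that after $j$ inner iterations
$$d\le(1-\omega^3)^j,\qquad s\ge1-\frac2{\sqrt k}\sum_{i=0}^{j-1}(1-\omega^3)^{i/2}\ge1-\frac4{\omega^3\sqrt k}\ge1-\frac\theta4 .$$
At the next inner iteration $\mu\le1-\theta$, so $v\ge1+\theta/4$ and $\psi'(v)\ge\theta/4$. Put
$$\beta=\sqrt{\frac k2}\,\frac{v-v_+}u,\qquad\eta=-\sqrt{\frac2k}\,\frac{\psi'(u)}{\psi'(v)}\le\frac\omega4,\qquad\beta_*=\eta+\sqrt{1+\eta^2}.$$
Then $\beta$ is proportional to $\alpha$, and $\beta_*^2\le e^{\omega/2}\le1+\omega$. By (14),
$$\frac{d_+}d=1+2\eta\beta-\beta^2=\Big(1-\frac\beta{\beta_*}\Big)(1+\beta\beta_*).$$
For $\beta\le\beta_*$ we have $s-s_+=\beta\sqrt{2d/k}\le2\sqrt{d/k}<s$. So the boundary is reached at $\beta=\beta_*$. The step taken has $\beta=\omega'\beta_*$ with $\omega\le\omega'<1$, and therefore
$$d_+/d\le(1-\omega')(1+\omega'+\omega'^2)\le1-\omega^3 .$$
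This completes the induction. The gap is always at least $ks^2\ge9k/16\ge n/2>6\epsilon$. □

### 5.3 A linear problem

It remains to show that no kernel, however high, improves on $\sqrt n\,\ell$ by taking undamped steps. We use a chain argument of the kind familiar from first-order methods [12, Section 2.1].

**Theorem 5.8** *Let $n\ge4$ and $q=\lfloor n/2\rfloor$. There is a problem of order $n$ with diagonal data on which every kernel, with any step sizes, needs at least*
$$\min\Big\{\frac q2,\ \sqrt{\frac q8}\,\log\frac q{6\epsilon}\Big\}$$
*inner iterations.*

**Proof.** We may assume that $n=2q$. For odd $n$, append a diagonal entry equal to $1$ in $C$ and to $0$ in each $A_j$; this does not affect the other entries of the direction.

For $x\in\mathbf R^n$, put
$$p_j=\tfrac12(x_{2j-1}+x_{2j}),\qquad d_j=\tfrac12(x_{2j-1}-x_{2j}),$$
and let $\bar x_j$ be the mean of $x_{2j+1},\dots,x_n$. Define vectors $f_1,\dots,f_q,g_1,\dots,g_q$ by
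$$f_j^Tx=\sqrt2\,d_j,\qquad g_1^Tx=\sqrt{2q}\,\bar x_0,\qquad g_{j+1}^Tx=\sqrt{\frac{2(q-j)}{q-j+1}}\,(p_j-\bar x_j).$$
They form an orthonormal basis. Take $C=E$, $A_j=\mathrm{diag}(g_j-f_j)$ and $b_j=\mathrm{Tr}A_j$, for $1\le j\le q$.

For diagonal iterates with diagonals $x,s$, the direction is diagonal. With coordinatewise operations, it is determined by
$$\Delta x\in\mathrm{span}\{g_i+f_i\},\qquad\Delta s\in\mathrm{span}\{g_i-f_i\},\qquad\Delta x+\frac xs\Delta s=-\sqrt{\frac{\mu x}s}\ \psi'\Big(\sqrt{\frac{xs}\mu}\Big).\tag{18}$$

Let $F_j$ be the space of vectors whose last $n-2j$ coordinates are equal. Suppose that $x,s\in F_j$, with $j<q$. The space
$$W=F_j+\mathbf Rf_{j+1}=\mathrm{span}\{f_i,g_i:\ i\le j+1\}$$
is invariant under multiplication by $x/s$, and it contains the right side of (18). Restrict both spans in (18) to $i\le j+1$. The map $(\Delta x,\Delta s)\mapsto\Delta x+(x/s)\Delta s$ into $W$ is injective, because $\Delta x^T\Delta s=0$. By a dimension count it is onto. So the direction lies in $W\subseteq F_{j+1}$. Therefore $x,s\in F_N$ after $N<q$ inner iterations.

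Every positive vector that is primal feasible or dual feasible satisfies $|d_j|\le p_j$ and
$$|d_1|=\sqrt q\,|\bar x_0-1|,\qquad|d_{j+1}|=\sqrt{\frac r{r+1}}\,|p_j-\bar x_j|,\quad r=q-j\ge1.$$
Put $\phi_j=\bar x_j+|d_{j+1}|/\sqrt{q-j}$, so that $\phi_0\ge1$. Since $\bar x_{j-1}=\bar x_j+(p_j-\bar x_j)/(r+1)$,
$$\phi_{j-1}\le\bar x_j+\frac{|d_{j+1}|}{\sqrt{r(r+1)}}+\frac{\bar x_j}{\sqrt{r+1}}+\frac{|d_{j+1}|}{\sqrt r}=\Big(1+\frac1{\sqrt{r+1}}\Big)\phi_j .$$
For a vector in $F_N$ with $N\le q/2$, this gives $\bar x_N=\phi_N\ge e^{-N\sqrt{2/q}}$.

This bound applies to both $x$ and $s$, so $x^Ts\ge q\,e^{-2N\sqrt{2/q}}$. Termination requires $x^Ts<6\epsilon$, and the theorem follows. □

For large $n$ and $\epsilon\ge e^{-\sqrt n}$, this lower bound is $\Omega(\sqrt n\,\ell)$.

## 6 Complexity

**Theorem 6.1** *For a regular kernel and the step size (9), the number of inner iterations is at most*
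$$\frac{384\,\Lambda}{(1-\theta)^2(1-T)\,h}\,(\ell+1),$$
*with $\Lambda$ as in Lemma 4.2.*

**Proof.** The condition $\lambda_1(V)>\sqrt a$ holds initially. Updates of $\mu$ preserve it, and so do inner iterations, by Theorem 5.1. The function $\Phi$ is nonnegative and starts at zero. By Lemma 4.2 and (4), its total increase is at most $3\Lambda(\ell+1)/(1-\theta)^2$. Each inner iteration decreases it by at least $(1-T)h/128$. □

In the remaining statements $n$ is sufficiently large, and the implied constants depend only on the quantities declared fixed. All upper bounds are attained with the step size (9).

### 6.1 Large-update methods

**Theorem 6.2** *Fix $t_0\in(0,1)$. Consider a large-update method with a regular kernel satisfying $|\psi'(t_0)|\le\sqrt\tau$. For all $0<\epsilon\le1$,*
$$N_d(\psi)=\Theta\Big(\frac nh\log\frac n\epsilon\Big).$$
*If $|\psi'(0)|\le\sqrt\tau$, the same formula holds for $N(\psi)$.*

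**Proof.** Lemma 3.4 gives $T\le\max\{t_0,\frac12\}$. The upper bounds therefore follow from Theorem 6.1 and $\Lambda\le n$. The lower bound on $N_d(\psi)$ is Theorem 5.6.

If $|\psi'(0)|\le\sqrt\tau$, then $\psi(0)\le\sqrt\tau$ and $\sup(-t\psi'(t))=h$. Theorem 5.5(i), with $H=\sqrt\tau$, then gives the lower bound on $N(\psi)$. □

The condition at $t_0$ holds for every kernel that does not depend on $n$. For example:

| barrier term $\psi_b(t)$ | order of $h$ | order of $N_d(\psi)/\ell$ |
|---|---|---|
| $-\log t$ | $1$ | $n$ |
| $(t^{1-q}-1)/(q-1)$, $q>1$ fixed | $n^{(q-1)/(2q)}$ | $n^{(q+1)/(2q)}$ |
| $e^{1/t-1}-1$ | $\sqrt n/\log n$ | $\sqrt n\log n$ |

**Corollary 6.3** *Consider a large-update method with the kernel (1).*

*(i) If $1\le\sigma\le\frac12\log\tau$, then $N(\psi_\sigma)=\Theta(n\sigma e^{-\sigma}\log\frac n\epsilon)$ for all $0<\epsilon\le1$.*

*(ii) Fix $\frac12<c_2\le c_3$. If $c_2\log n\le\sigma\le c_3\log n$, then $N(\psi_\sigma)=O(\sqrt n\log\frac n\epsilon)$. This order is exact for $e^{-\sqrt n}\le\epsilon\le1$.*

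**Proof.** (i) Here $|\psi_\sigma'(0)|=e^\sigma\le\sqrt\tau$ and $h\le\psi_\sigma(0)\le e^\sigma/\sigma$. Taking $t=1/(2\sigma)$ in Definition 3.2 gives $h\ge e^\sigma/(6\sigma)$. Now apply Theorem 6.2.

(ii) The solution $\rho\in(0,1)$ of $|\psi_\sigma'(\rho)|=\sqrt\tau$ satisfies
$$1-\rho=\frac{\log(\sqrt\tau+\rho)}\sigma=\Big(\frac12+o(1)\Big)\frac{\log n}\sigma .$$
So $\rho$ stays in a compact subinterval of $(0,1)$, and $h\ge\rho\sqrt\tau=\Omega(\sqrt n)$. Apply Theorems 6.2 and 5.8. □

The choice of $\sigma$ in [7] is $2\log n+O(1)$, which falls under (ii). At $\sigma=\frac12\log\tau$, the bound $O(\sqrt n\log n\log\frac n\epsilon)$ of [7] is already attained, and there it cannot be improved.

### 6.2 Barriers of prescribed height

The main theorem covers small, intermediate and large updates.

**Theorem 6.4** *Let $H\ge1$ and $e^{-\sqrt n}\le\epsilon\le1$. For all $\theta\in(0,1)$ and $\tau\in[1,n]$, every kernel with $\psi(0)\le H$ satisfies*
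$$N(\psi)=\Omega\Big(\Big(\sqrt n+\frac{\sqrt{n\tau}+n\theta}H\Big)\log\frac n\epsilon\Big).\tag{19}$$
*Conversely, fix $\theta_0<1$ and $c_4>0$, and suppose that $\theta\le\theta_0$ and $n\theta^2\le c_4\tau$. Then the kernel*
$$\psi(t)=\tfrac12(t-1)^2+K\max\{1-t,0\}^3,\qquad K=\tfrac12\min\{H,\sqrt\tau\},\tag{20}$$
*has height at most $H$ and attains the order in (19).*

**Proof.** Theorem 5.8 gives $N(\psi)=\Omega(\sqrt n\,\ell)$. If $\tau\ge72H$, Theorem 5.5(i) gives the term $\sqrt{n\tau}/H$; otherwise that term is $O(\sqrt n)$. If $\theta\sqrt n\ge500H$, Theorem 5.5(ii) gives the term $n\theta/H$; otherwise that term is $O(\sqrt n)$. This proves (19).

The function (20) is a regular kernel, with $\psi(0)=\frac12+K\le H$ and $\psi''(1)=1$. Also $|\psi'(\frac12)|=\frac12+\frac34K\le\sqrt\tau$. Hence $T\le\frac12$ and $h\ge\frac38K$. Since $\Lambda=O(\sqrt{n\tau})$, Theorem 6.1 gives the bound
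$$O\Big(\frac{\sqrt{n\tau}}{\min\{H,\sqrt\tau\}}\,\ell\Big),$$
which has the order in (19). □

For large-update methods, the optimal complexity is therefore $\Theta((\sqrt n+n/H)\ell)$. For small-update methods, with $\tau=\Theta(1)$ and $\theta=\Theta(n^{-1/2})$, a constant height already gives the optimal order $\sqrt n\,\ell$.

## 7 Concluding Remarks

For finite barriers, the gap between small and large updates is determined by the height. Let $n^{-1/2}\le\theta\le\theta_0$ and $e^{-\sqrt n}\le\epsilon\le1$. By Theorem 6.4, some kernel and threshold give $O(\sqrt n\log\frac n\epsilon)$ iterations if and only if a height of order $\theta\sqrt n$ is allowed. For large updates this is far below the height that a level-set argument needs.

Three questions remain open.

- The lower bounds assume exact arithmetic and a common primal and dual step size. Separate step sizes break the symmetry of problem (I), and our proof does not cover them.
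- Problem (I) contains a $2\times2$ block. We have not proved the term $n/H$ for LO.
- For kernels with $|\psi'(0)|>\sqrt\tau$, Theorem 6.2 determines the complexity only for damped steps. We do not know whether undamped steps can improve its order when $h=o(\sqrt n)$.

## References

[1] W. Ai and S. Zhang. An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP. *SIAM Journal on Optimization*, 16(2):400–417, 2005.

[2] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM Journal on Applied Algebra and Geometry*, 2(1):140–178, 2018.

[3] Y.Q. Bai, M. El Ghami, and C. Roos. A new efficient large-update primal-dual interior-point method based on a finite barrier. *SIAM Journal on Optimization*, 13(3):766–782, 2003.

[4] Y.Q. Bai, M. El Ghami, and C. Roos. A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization. *SIAM Journal on Optimization*, 15(1):101–128, 2004.

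[5] E. de Klerk. *Aspects of Semidefinite Programming*. Kluwer, Dordrecht, 2002.

[6] A. Deza, E. Nematollahi, and T. Terlaky. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Mathematical Programming*, 113:1–14, 2008.

[7] M. El Ghami, T. Steihaug, and C. Roos. Primal-dual IPMs for semidefinite optimization based on finite barrier functions. Reports in Informatics 341, University of Bergen, 2006.

[8] K. Fan. On a theorem of Weyl concerning eigenvalues of linear transformations II. *Proceedings of the National Academy of Sciences USA*, 36:31–35, 1950.

[9] M. Kojima, S. Mizuno, and A. Yoshise. An $O(\sqrt nL)$ iteration potential reduction algorithm for linear complementarity problems. *Mathematical Programming*, 50:331–342, 1991.

[10] Y. Li and T. Terlaky. A new class of large neighborhood path-following interior point algorithms for semidefinite optimization with $O(\sqrt n\log(\mathrm{Tr}(X^0S^0)/\epsilon))$ iteration complexity. *SIAM Journal on Optimization*, 20(6):2853–2875, 2010.

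[11] M. Muramatsu and R.J. Vanderbei. Primal-dual affine-scaling algorithms fail for semidefinite programming. *Mathematics of Operations Research*, 24(1):149–175, 1999.

[12] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, Boston, 2004.

[13] Y.E. Nesterov and M.J. Todd. Self-scaled barriers and interior-point methods for convex programming. *Mathematics of Operations Research*, 22(1):1–42, 1997.

[14] J. Peng, C. Roos, and T. Terlaky. *Self-Regularity: A New Paradigm for Primal-Dual Interior-Point Algorithms*. Princeton University Press, 2002.

[15] M.J. Todd and Y. Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Annals of Operations Research*, 62:233–252, 1996.
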